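# Causal Discovery without Faithfulness for Estimating Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, discovery algorithms return a set of candidate values for an average treatment effect (ATE). In nonparametric and general Gaussian models, existing guarantees for this set rely on some form of faithfulness. In this paper, we show that faithfulness can be replaced by an upper bound $d$ on the number of direct causes of each variable. We characterize the set of ATE values identified under this bound, at every distribution whose independences are those of a DAG. We introduce Discovery using Dependence Checks (DDC), an algorithm that runs in polynomial time for fixed $d$, always retains the true ATE, and returns exactly the identified set at those distributions. For Gaussian data, it gives confidence intervals with uniform finite-sample coverage. Finally, we prove a sharp threshold. In a random DAG with $k\ge2$ parents per node, all effects of almost every treatment are point identified when $k\le d<2k$. This remains true with hidden confounders, provided that confounded variables share one bound. When $d\ge 2k$, no nonzero effect is identified in the Gaussian case.

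## 1 Introduction

The usual way to estimate an ATE without knowing the causal graph has two steps. One learns the parent sets that the treatment can have in the Markov equivalence class (MEC), and then adjusts for each of them (Maathuis et al., 2009). We write $\Theta^*$ for the resulting set of values. The first step reads observed independences as facts about the graph. If one of them comes from a cancellation instead, $\Theta^*$ can miss the true effect. Faithfulness excludes exact cancellations, but approximate ones still prevent uniformly consistent inference (Robins et al., 2003), and they are common (Uhler et al., 2013).

Gupta et al. (2023) study how much faithfulness is needed to find $\Theta^*$. They show that sequential discovery and their eager collider checks need different parts of it, and they test for violations of each part. Their tests return *Fail* or *Unknown*, so they cannot confirm an answer. They leave two problems open: weakening faithfulness further, and allowing latent variables.

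In this work, we drop faithfulness. We assume the Markov condition and that each variable has at most $d$ direct causes. Such bounds are normally used to control runtime or sample size. We show that they also identify causal effects. Under the Markov condition, an observed dependence cannot be a coincidence. A rival causal order must account for every dependence, and it may be unable to do so with $d$ parents per node.

We first give an exact graphical description of the identified set (Thm. 3). We then introduce DDC (Sec. 4), which discards a candidate parent set only after verifying dependences that refute it. DDC is valid for every distribution and sharp for every distribution whose independences are those of a DAG (Thm. 6). It extends to hidden confounders (Sec. 4.1). It also gives Gaussian confidence intervals whose coverage needs no condition on signal strength (Sec. 4.2).

Finally, we determine when the identified set is a single point in random graphs (Sec. 5). The answer is local. With high probability, all effects of a random treatment $X$ are identified exactly when
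$$|\mathrm{Pa}(X)|+|\mathrm{Pa}(W)|>d\quad\text{for every neighbor } W \text{ of } X .$$
With $k$ parents per node, a bound that overstates $k$ by less than a factor of two therefore suffices. Every larger fixed bound still leaves a list of values whose size does not grow with the number of variables.

## 2 Related Work

Local discovery methods find the possible parents of a target without learning the whole graph (Wang et al., 2014; Gupta et al., 2023). Later work treats latent variables (Xie et al., 2024) and optimal adjustment sets (Schubert et al., 2025). These methods assume versions of faithfulness.

Other works weaken faithfulness. Examples are adjacency faithfulness (Ramsey et al., 2006), triangle faithfulness (Zhang and Spirtes, 2008), and the assumption that the true graph is the sparsest Markov graph (Raskutti and Uhler, 2018). Each restricts the parameters of a given true graph, whereas a bound on the in-degree allows all of them. Spirtes and Zhang (2014) obtain uniform consistency from a quantitative form of triangle faithfulness, and Zhao (2026) studies the length of valid intervals under that condition. Strieder and Drton (2023) obtain confidence sets by assuming equal noise variances.

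The closest work is that of Jahn et al. (2026). They control false discoveries in bounded-degree Gaussian models under a faithfulness condition that can be made arbitrarily weak at a computational cost. Like them, we only need to control false rejections of the true parent separation statements. Their errors are defined through entailed independences, so a graph with no errors can still give the wrong ATE. To our knowledge, the effects identified by an in-degree bound have not been characterized before.

Several of our tools are classical. Blocks (Defn. 1) are the subproblems in the treewidth algorithm of Arnborg et al. (1987). Changing the order of a Bayesian network by arc reversal or variable elimination appears in Shachter (1986) and Webb et al. (2018). The factor of two resembles the uniqueness condition for sparse linear representations (Donoho and Elad, 2003).

## 3 Preliminaries

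We observe $n\ge3$ variables $\mathbf V$, including a treatment $X$ and an outcome $Y$. Their distribution $\mathbb P$ has a positive density $p$. We write $\mathrm{Pa},\mathrm{Ch},\mathrm{Ne}$ and $\mathrm{An}$ for parents, children, neighbors and ancestors, and each node is its own ancestor. The *family* of $v$ is $\mathrm{Fam}(v)=\mathrm{Pa}(v)\cup\{v\}$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Its *moral graph* $M_A$ is the undirected graph on $A$ obtained by making $\mathrm{Fam}(v)$ a clique for each $v\in A$.

For $S\subseteq\mathbf V\setminus\{X\}$, let $\theta_{X\to Y|S}$ be the difference between the means of $Y$ under the densities $p(\mathbf v)/p(x\mid s)$ with $x=1$ and $x=0$. We assume that these means exist. This is the backdoor adjustment for $S$, and it is zero if $Y\in S$. In a causal DAG, the ATE is $\theta_{X\to Y|\mathrm{Pa}(X)}$.

Fix $d\ge1$. Let $\mathcal G_d(\mathbb P)$ be the set of DAGs with in-degree at most $d$ to which $\mathbb P$ is Markov. Until Sec. 4.1, our only causal assumption is that the true DAG lies in $\mathcal G_d(\mathbb P)$. Every member of this set supports a causal model that generates $\mathbb P$, so the identified set is
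$$\Theta_d=\{\theta_{X\to Y|\mathrm{Pa}_G(X)}:G\in\mathcal G_d(\mathbb P)\}.$$

A DAG $H$ is a *perfect map* of $\mathbb P$ if its d-separations are exactly the conditional independences (CIs) of $\mathbb P$. Having a perfect map is a property of $\mathbb P$ alone. We never assume that a perfect map is equivalent to the causal graph.

We use four standard facts.

- **(F1)** A set $T$ d-separates $U$ from $U'$ iff it separates them in $M_A$ for $A=\mathrm{An}(U\cup U'\cup T)$. Separation in the moral graph of a larger ancestral set is therefore sufficient (Lauritzen et al., 1990).
- **(F2)** $\mathbb P$ is Markov to a DAG iff, in some (equivalently, every) topological order, each node is independent of its other predecessors given its parents (Lauritzen et al., 1990).
- **(F3)** Two DAGs are Markov equivalent iff they share their skeleton and unshielded colliders (Verma and Pearl, 1990). In that case they are connected by successive reversals of *covered* edges, that is, edges $u\to v$ with $\mathrm{Pa}(v)=\mathrm{Fam}(u)$ (Chickering, 1995).
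- **(F4)** A DAG is a perfect map for almost all of its linear Gaussian parameter values (Spirtes et al., 2000).

A *triple* $(v,w,T)$ consists of an unordered pair of nodes and a set $T$ of at most $d$ other nodes. A *dependence list* $\mathcal D$ is a set of triples, meant to be those for which a CI test rejected. The *oracle list* contains exactly the triples that are dependent under $\mathbb P$.

## 4 Discovery using Dependence Checks (DDC)

In this section, we characterize $\Theta_d$ and give an algorithm to compute it. Omitted proofs are in Appendix A. For a set $B$ of nodes in a moral graph, $\partial B$ denotes the nodes outside $B$ that have a neighbor in $B$.

**Definition 1 (Block).** A nonempty connected set $B$ in $M_A$ is a *block* if $|\partial B|\le d$ and there is a node $b\in B$, called a *pivot*, such that every connected component of $B\setminus\{b\}$ is a block.

A single node is a block iff it has at most $d$ neighbors in $M_A$. Every block contains such a node.

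**Definition 2 (Feasible set).** Let $H$ be a DAG and let $S\subseteq \mathbf V\setminus\{X\}$ with $|S|\le d$. Put $A=\mathrm{An}_H(S\cup\{X\})$, and let $C$ be the component of $X$ in $M_A-S$. We call $S$ *feasible* for $X$ if $C$ is a block of $M_A$ with pivot $X$. We write $S^\circ=\partial C$, which is a subset of $S$.

**Theorem 3 (Identified set).** *Let $H$ be a perfect map of $\mathbb P$ with in-degree at most $d$.*

*(a) A set $S$ is the parent set of $X$ in some $G\in\mathcal G_d(\mathbb P)$ iff it is feasible for $X$ in $H$. Moreover,*
$$\Theta_d=\{\theta_{X\to Y|S^\circ}: S\text{ is feasible for }X\}.$$

*(b) A node $W\neq X$ is an ancestor of $X$ in every $G\in\mathcal G_d(\mathbb P)$ iff $W\in \mathrm{An}_H(X)$ and no block of $M_{\mathrm{An}_H(X)}$ contains $W$ and avoids $X$.*

**Example 1 (A collider is not enough).** Let $H$ have edges $U_1\to W\leftarrow U_2$ and $W\to X\to Y$, and let $d=2$. Under faithfulness, every edge is oriented. However, $\{U_2\}$, $\{U_1,U_2\}$ and $\{W,U_1,U_2\}$ are blocks. Hence $\{Y\}$ is feasible for $X$, and $0\in\Theta_2$.

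**Example 2 (Identification without faithfulness).** Let $d=2$, and let $H$ have sources $U_1,U_2$ and
$$\mathrm{Pa}(W_1)=\mathrm{Pa}(W_2)=\{U_1,U_2\},\qquad \mathrm{Pa}(X)=\{W_1,W_2\},\qquad \mathrm{Pa}(Y)=\{X,W_1\}.$$
Each of $U_1,U_2,W_1,W_2$ has at least three moral neighbors, so no block avoids $S\cup\{X\}$. A feasible $S$ must therefore contain all moral neighbors of $X$, which forces $S=\{W_1,W_2\}$. Every causal DAG with at most two parents per node that generates $\mathbb P$ has the same ATE, whatever cancellations it contains.

To use Thm. 3 without assuming that a perfect map exists, we verify the dependences on which it rests.

**Definition 4 (Dependence check).** For disjoint sets $K$ and $B$, the check $(K,B)$ *passes* if the following holds. For every $v\in K$ and every $T\subseteq\mathbf V\setminus(B\cup\{v\})$ with $|T|\le d$ and $K\setminus\{v\}\not\subseteq T$, some $w\in K\setminus(T\cup\{v\})$ has $(v,w,T)\in\mathcal D$.

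Given a DAG $H$, put $A=\mathrm{An}_H(S\cup\{X\})$. The *checks of $(X,S)$ in $H$* are:

- $(\mathrm{Fam}_H(u),\emptyset)$ for every $u\in A$;
- $(\partial B,B)$ for every block $B$ of $M_A$ that avoids $S\cup\{X\}$.

Let $G$ be a DAG with in-degree at most $d$ and topological order $<$. We call $\mathcal D$ *consistent with* $(G,<)$ if it contains no triple $(v,w,\mathrm{Pa}_G(v))$ with $w<v$. The oracle list is consistent with every $G\in\mathcal G_d(\mathbb P)$ and each of its topological orders.

**Proposition 5.** *Suppose that $\mathcal D$ is consistent with $(G,<)$ and that $(K,B)$ passes. If $v$ is the last node of $K$ and all of $B$ comes after $v$, then $K\setminus\{v\}\subseteq\mathrm{Pa}_G(v)$.*

*Proof.* Otherwise, Defn. 4 applies with $T=\mathrm{Pa}_G(v)$. It gives a node $w<v$ with $(v,w,\mathrm{Pa}_G(v))\in\mathcal D$, which contradicts consistency. ∎

DDC first builds a graph $\widehat H$, which we call the guide. The guide determines which checks are run, and it need not be correct.

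> **The DDC algorithm.** Input: $X$, $Y$, the bound $d$, and a dependence list $\mathcal D$.
>
> 1. Join $v$ and $w$ if every triple $(v,w,T)$ is in $\mathcal D$. Mark an unshielded path $v-u-w$ as a collider if every triple $(v,w,T)$ with $u\in T$ is in $\mathcal D$. Let $\widehat H$ be a DAG with this skeleton and these unshielded colliders, or the empty DAG if none exists.
> 2. For each $S\subseteq\mathbf V\setminus\{X\}$ with $|S|\le d$, *discard* $S$ if it is infeasible for $X$ in $\widehat H$ and all checks of $(X,S)$ in $\widehat H$ pass. Otherwise, *retain* it.
> 3. Output $\Theta_{\mathrm{DDC}}=\{\theta_{X\to Y|S}:S\text{ is retained}\}$.

**Theorem 6 (Correctness).** *DDC uses at most $n^{d+2}$ CI tests and $n^{O(d)}$ time.*

*(a) If $\mathcal D$ is consistent with $(G,<)$, then $\mathrm{Pa}_G(X)$ is retained, whatever the guide. With the oracle list, $\Theta_d\subseteq\Theta_{\mathrm{DDC}}$ for every $\mathbb P$.*

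*(b) With the oracle list, $\Theta_{\mathrm{DDC}}=\Theta_d$ whenever $\mathbb P$ has a perfect map with in-degree at most $d$.*

A missed dependence can thus enlarge the output, but it cannot remove the true ATE. One can also treat $d$ as a sensitivity parameter. A value excluded at level $d$ can be the ATE of a causal DAG only if some variable has more than $d$ direct causes.

### 4.1 Hidden confounders

We now allow hidden variables, represented as usual by independent parentless nodes. Two observed nodes are *confounded* if they share a hidden parent. The connected components of this relation are the *districts*. The *width* of a causal model is
$$\max_{D}|D\cup\mathrm{Pa}(D)|-1,$$
where $D$ ranges over the districts and only observed parents are counted. Without hidden variables, the width is the in-degree. The hidden variables may have any state spaces, and their locations are unknown. For models of width at most $d$, we add one step.

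> 4. Run Step 2 for every node $Z\ne X$. If a set retained for $Z$ contains $S\cup\{X\}$ for some $S$ retained for $X$, output $\mathbb R$ instead.

Consider the following conditions on a DAG $H$.

- **(I)** Every set $S$ that is feasible for $X$ has $S^\circ=\mathrm{Pa}_H(X)$.
- **(II)** No node $Z\neq X$ has a feasible set that contains $\mathrm{Fam}_H(X)$.

**Theorem 7 (Hidden confounders).**

*(a) In every model of width at most $d$, DDC with Step 4 and the oracle list retains the true ATE.*

*(b) Let $H$ be a perfect map of $\mathbb P$ with in-degree at most $d$. If (I) and (II) hold, then for every $Y$, all models of width at most $d$ that generate $\mathbb P$ have ATE $\theta_{X\to Y|\mathrm{Pa}_H(X)}$. DDC with Step 4 returns this value.*

*(c) Let $H$ be as in (b) and let $\mathbb P$ be Gaussian. If (I) or (II) fails, then two such models disagree on the effect of $X$ on some node. If (I) fails, neither model needs hidden variables.*

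### 4.2 Finite-sample guarantees

Suppose that we have $N\ge d+3$ independent samples from a nonsingular Gaussian $\mathbb P$, and fix $\alpha\in(0,1)$. We form $\mathcal D$ using exact $t$-tests of zero partial correlation, each at level $\alpha/n^2$. For each retained $S$, let $I_S$ be the level $1-\alpha/2$ $t$-interval for the coefficient of $X$ in the regression of $Y$ on $X$ and $S$. We set $I_S=\{0\}$ if $Y\in S$. The *DDC interval* is the convex hull of these intervals, or $\mathbb R$ if Step 4 is used and triggered.

**Definition 8 (Range).** A triple $(v,w,T)$ has *range at most $r$* in $H$ if there is a set $U\supseteq\{v,w\}$ of at most $r$ nodes such that $v$ and $w$ are d-connected given $T\cap U$ in the induced subgraph $H[U]$.

Consider the checks $(K,B)$ of all pairs $(Z,S)$ with $X\in S\cup\{Z\}$, in all DAGs Markov equivalent to $H$. Let $r(H,X)$ be the largest value of $|K\cup B|$ among them, or $3$ if that is larger.

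**Theorem 9 (Coverage and length).**

*(a) The DDC interval covers the true ATE with probability at least $1-\alpha$ in every Gaussian causal DAG model with in-degree at most $d$. With Step 4, the same holds in every model of width at most $d$ with Gaussian $\mathbb P$.*

*(b) Suppose that $\mathbb P$ is Markov to a DAG $H$ with in-degree at most $d$, and that every triple of range at most $r(H,X)$ in $H$ has absolute partial correlation at least $\lambda>0$. Put*
$$\ell=d\log n+\log(1/\alpha),\qquad \kappa^2=\max_{S\not\ni X,\ |S|\le d}\frac{\mathrm{Var}(Y\mid S)}{\mathrm{Var}(X\mid S)}.$$
*There is an absolute constant $c$ such that, if $N\ge c\ell/\lambda^2$, the following hold with probability at least $1-\alpha$. The endpoints of the interval from Steps 1–3 are within $c\kappa\sqrt{\ell/N}$ of $\min\Theta_d$ and $\max\Theta_d$. If $H$ satisfies (I) and (II), Step 4 is not triggered.*

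Signal strength therefore affects the length of the interval but not its coverage guarantee. The limiting endpoints cannot be improved, because any procedure that satisfies (a) must cover each point of $\Theta_d$ with probability at least $1-\alpha$.

## 5 Identification in Random Graphs

We now ask how often $\Theta_d$ is a single point. The proofs are in Appendix B. We begin with an obstruction that is present in every graph.

**Proposition 10 (Reversing one edge).** *Let $H$ have in-degree at most $k\le d$.*

*(a) Suppose that $u\to w$ is the only directed path from $u$ to $w$, and that $|\mathrm{Pa}(u)|+|\mathrm{Pa}(w)|\le d$. Then $S=(\mathrm{Pa}(u)\cup\mathrm{Fam}(w))\setminus\{u\}$ is feasible for $u$, and $S^\circ=S$.*

*(b) If $d\ge2k$ and $H$ is a perfect map of a Gaussian $\mathbb P$, then $|\Theta_d|\ge2$ whenever $Y$ is a descendant of $X$ in $H$.*

In a typical graph, this is the only obstruction. Fix $d\ge 2$ and any sequence $k_1,k_2,\dots$ in $\{2,\dots,d\}$, and put $k_{\min}=\min_jk_j$. Let $H_n$ be the random DAG on $[n]=\{1,\dots,n\}$ in which each node $j$ independently picks a uniformly random set of $\min(k_j,j-1)$ parents from $[j-1]$. This is the uniform distribution on DAGs with the given order and in-degrees.

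**Theorem 11 (Identification is local).** *Let $X$ be uniform on $[n]$ and independent of $H_n$. With probability tending to one as $n\to\infty$:*

*(a) For every feasible $S$, the set $S^\circ$ lies within distance $2d+1$ of $X$ in the skeleton. Also, $r(H_n,X)\le2d+2$.*

*(b) Condition (I) holds iff $|\mathrm{Pa}(X)|+|\mathrm{Pa}(W)|>d$ for every $W\in\mathrm{Ne}(X)$.*

*(c) If $|\mathrm{Pa}(X)|+k_{\min}>d$, then both (I) and (II) hold.*

*(d) Any node $W$ fixed independently of $n$ satisfies the criterion of Thm. 3(b).*

*Moreover, the number of distinct sets $S^\circ$ with $S$ feasible is bounded in probability.*

Parts (a) and (d) hold however loose the fixed bound $d$ is. For equal in-degrees, we obtain a sharp threshold.

**Corollary 12 (Threshold at $2k$).** *Let $k_j=k\ge2$ for all $j$.*

*(a) If $k\le d<2k$, then with probability tending to one, the following holds at every $\mathbb P$ with perfect map $H_n$. All effects of $X$ are point identified among all models of width at most $d$, faithful or not. For Gaussian $\mathbb P$ and $N\ge c\ell/\lambda^2$, the DDC interval has length at most $2c\kappa\sqrt{\ell/N}$ with probability at least $1-\alpha$. Here $\lambda$ is the smallest absolute partial correlation among triples of range at most $2d+2$.*

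*(b) If $d\ge2k$, then no nonzero effect is point identified at any Gaussian $\mathbb P$ with perfect map $H_n$, even without hidden variables.*

*Proof.* Part (a) combines Thm. 11(a,c) with Thms. 7(b) and 9(b). Part (b) is Prop. 10(b). ∎

## 6 Conclusion

We have shown that a bound on the number of direct causes can replace faithfulness when estimating causal effects. The identified set has an exact graphical description, and DDC recovers it using only dependences as evidence. This gives uniformly valid confidence intervals and allows hidden confounding of bounded width.

The bound is itself a causal assumption, and point identification needs it to be fairly tight. DDC may be conservative when $\mathbb P$ has no perfect map, and it runs tests far from the treatment even when the answer is local. We have not evaluated it empirically. It remains open to reduce the number of tests, to allow many additional weak causes, and to characterize identification for one given outcome under hidden confounding.

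## Appendix A. Omitted Proofs for Section 4

### A.1 The identified set and correctness of DDC

**Lemma 13 (Blocks give rival graphs).** *Let $\mathbb P$ be Markov to a DAG $H$ with in-degree at most $d$. Let $A$ be ancestral in $H$, and let $B$ be a block of $M_A$ with pivot $b$. Then some $G\in\mathcal G_d(\mathbb P)$ has $\mathrm{Pa}_G(b)=\partial B$ and a topological order in which the predecessors of $b$ are exactly $A\setminus B$.*

*Proof.* Fix a topological order of $H$. First list $A\setminus B$ in that order. Next list $B$ recursively: its pivot comes first, followed by each component of the remainder, listed in the same way. Finally list $\mathbf V\setminus A$ in the order of $H$. By (F2), it suffices to find, for each $v$, at most $d$ predecessors that d-separate $v$ in $H$ from its other predecessors.

*Case 1: $v\notin A$, or $v\in A\setminus B$ has no parent in $B$.* The predecessors include $\mathrm{Pa}_H(v)$ and no descendant of $v$. We use $\mathrm{Pa}_H(v)$.

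*Case 2: $v\in B$.* Then $v$ is the pivot of a block $D$ in the recursion. Its predecessors lie in $A\setminus D$. They include $\partial D$, which consists of nodes of $\partial B$ and pivots of enclosing blocks. The set $\partial D$ separates $v$ from the rest of $A\setminus D$ in $M_A$, so we use $\partial D$ by (F1).

*Case 3: $v\in A\setminus B$ has a parent in $B$.* Families are cliques, so $\mathrm{Pa}_H(v)\subseteq B\cup\partial B$. Let $U$ be the set of predecessors of $v$, and put $A'=\mathrm{An}_H(U\cup\{v\})$. No node of $A'$ follows $v$ in the order of $H$. Hence $A'\setminus B=U\cup\{v\}$, and the neighbors of $v$ in $M_{A'}$ are its parents. Since $M_{A'}$ is a subgraph of $M_A$, the first node outside $B\cup\{v\}$ on any path from $v$ in $M_{A'}$ lies in $U\cap\partial B$. We use $U\cap\partial B$ by (F1). ∎

**Lemma 14 (Rival graphs give blocks).** *Let $H$ be any DAG, and let $\mathcal D$ be consistent with $(G,<)$. Suppose that all of $S$ precedes $X$ and that all checks of $(X,S)$ in $H$ pass. Put $A=\mathrm{An}_H(S\cup\{X\})$. For $v\in A$ with $v\ge X$, let $B_v$ be the component of $v$ in the subgraph of $M_A$ induced by $\{u\in A:u\ge v\}$. Then $B_v$ is a block with pivot $v$, and $\partial B_v\subseteq\mathrm{Pa}_G(v)$.*

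*Proof.* We use backward induction along $<$. Let $D$ be a component of $B_v\setminus\{v\}$. It is a component of the subgraph induced by the nodes after $v$, so $D=B_u$ for its first node $u$. By induction, $D$ is a block. It avoids $S\cup\{X\}$, so the check $(\partial D,D)$ passes. The last node of $\partial D$ is $v$, and Prop. 5 gives
$$\partial D\setminus\{v\}\subseteq\mathrm{Pa}_G(v).$$

Now let $w\in\partial B_v$. If $w$ lies in one of these sets $\partial D$, it is a parent of $v$ in $G$. Otherwise, $w$ is adjacent to $v$, so both lie in a family $K$ of $H[A]$. A node of $K$ that came after $v$ would lie in some component $D$ and be adjacent to $w$, which is excluded. Hence $v$ is the last node of $K$. Prop. 5, applied to $(K,\emptyset)$, gives $w\in\mathrm{Pa}_G(v)$.

Therefore $\partial B_v\subseteq\mathrm{Pa}_G(v)$. In particular $|\partial B_v|\le d$, so $B_v$ is a block with pivot $v$. ∎

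**Lemma 15 (The checks pass).** *Let $(K,B)$ be a check of $(X,S)$ in $H$. If $\mathcal D$ contains every triple of range at most $|K\cup B|$ in $H$, then the check passes. In particular, it passes with the oracle list if $H$ is a perfect map.*

*Proof.* Put $U=K\cup B$. We claim that every node of $U$ is an ancestor of $K$ in $H[U]$, and that any two nodes of $K$ are joined in the moral graph of $H[U]$ by a path with interior in $B$.

This is immediate for a family check. For a block check, each node of $B$ has a directed path to $S\cup\{X\}$, and the first node of this path outside $B$ lies in $K=\partial B$. Also, every child of $B$ in $A$ lies in $U$. So every edge of $M_A$ that meets $B$ is present in the moral graph of $H[U]$. The claim follows because $B$ is connected.

Take $v$ and $T$ as in Defn. 4, so that $T\cap U=T\cap K$. By the claim and (F1), this set does not d-separate $v$ from $K\setminus(T\cup\{v\})$ in $H[U]$. Hence $v$ is d-connected in $H[U]$ to some $w$ in the latter set, and $(v,w,T)\in\mathcal D$.

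For the last statement, a path that is active in $H[U]$ given $T\cap U$ is also active in $H$ given $T$. ∎

**Proof of Theorem 6(a).** Let $S=\mathrm{Pa}_G(X)$. If a check of $(X,S)$ fails, then $S$ is retained. Otherwise, apply Lemma 14 to the guide. The set $B_X$ is connected, avoids $S$, and has $\partial B_X\subseteq S$. It is therefore the component of $X$ in $M_A-S$. It is a block with pivot $X$, so $S$ is feasible and is retained. ∎

**Proof of Theorem 3.** (a) Let $S=\mathrm{Pa}_G(X)$ with $G\in\mathcal G_d(\mathbb P)$. With the oracle list, all checks in $H$ pass by Lemma 15. The preceding proof then shows that $S$ is feasible.

Conversely, let $S$ be feasible. Apply Lemma 13 to the block $C$ with pivot $X$. Since $S\subseteq A\setminus C$, we can enlarge the parent set of $X$ from $S^\circ$ to $S$ and remain in $\mathcal G_d(\mathbb P)$. Finally, (F1) gives $p(x\mid s)=p(x\mid s^\circ)$, so $\theta_{X\to Y|S}=\theta_{X\to Y|S^\circ}$.

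(b) If $W\notin\mathrm{An}_H(X)$, take $G=H$. If a block contains $W$ and avoids $X$, Lemma 13 gives a graph in which $X$ precedes $W$.

Conversely, suppose that $W\in\mathrm{An}_H(X)$ is not an ancestor of $X$ in some $G\in\mathcal G_d(\mathbb P)$. Choose a topological order of $G$ with $X<W$. Lemmas 14 and 15 with $S=\emptyset$ show that $B_W$ is a block that contains $W$ and avoids $X$. ∎

We record three invariances. Feasibility depends only on the MEC of $H$, by Thm. 3(a) and (F4). So does $S^\circ$, since by (F1) it consists of the $w\in S$ that are d-connected to $X$ given $S\setminus\{w\}$. So does the range of a triple, since by (F3) equivalent DAGs have equivalent induced subgraphs.

**Lemma 16 (The guide).** *Let $H$ have in-degree at most $d$. Suppose that $\mathcal D$ is consistent with $H$ and one of its topological orders, and that it contains every triple of range at most $r(H,X)$. Then $\widehat H$ is Markov equivalent to $H$. Moreover, if $X\in S\cup\{Z\}$, then $S$ is retained for $Z$ iff it is feasible for $Z$ in $H$.*

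*Proof.* Every triple on an adjacent pair has range at most 2, so it is listed. For nonadjacent $w<v$, the triple $(v,w,\mathrm{Pa}_H(v))$ is not listed. Thus Step 1 finds the skeleton.

Let $v-u-w$ be unshielded, with $w<v$. If $u$ is a collider, every triple $(v,w,T)$ with $u\in T$ has range at most 3. If it is not, then $u$ belongs to the separating set $\mathrm{Pa}_H(v)$. Thus Step 1 finds the unshielded colliders, and (F3) applies.

By Lemma 15, all checks of $(Z,S)$ in $\widehat H$ pass. So $S$ is retained exactly when it is feasible. ∎

**Proof of Theorem 6(b) and the runtime.** Part (b) follows from Lemma 16 and Thm. 3(a).

There are at most $n^{d+2}$ triples. Step 1 takes polynomial time given the list (Dor and Tarsi, 1992). Every block is a component of $M_A-T$ for some $T$ with $|T|\le d$. There are $n^{O(d)}$ such components. We decide which are blocks in order of increasing size, by trying each pivot. Each check needs $n^{O(d)}$ lookups in $\mathcal D$, and there are $n^{O(d)}$ candidate sets. ∎

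### A.2 Hidden confounders

We use the following results of Tian and Pearl (2002, Lemma 1 and Thm. 3). Fix a topological order of the observed nodes. Let $D_v$ be the district of $v$ in the subgraph on $v$ and its predecessors, and put $S_v=(D_v\cup\mathrm{Pa}(D_v))\setminus\{v\}$. Then $v$ is independent of its other predecessors given $S_v$. Further, let $D$ be the district of $X$ and put $Q=\prod_{v\in D}p(v\mid s_v)$. If $D$ contains no child of $X$, the density after intervening on $X$ is $(p/Q)\int Q\,dx$.

**Proof of Theorem 7.** (a) In a model of width at most $d$, the DAG $G'$ with parent sets $S_v$ belongs to $\mathcal G_d(\mathbb P)$. Let $\mathcal D$ be any list consistent with $G'$ and the chosen order. By Thm. 6(a), $S_v$ is retained for $v$, for every node $v$.

If $X$ is the last node of its district $D$, then $D$ contains no child of $X$ and $\int Q\,dx=Q/p(x\mid s_X)$. The ATE is then $\theta_{X\to Y|S_X}$, which is retained. Otherwise, let $Z$ be the last node of $D$. Then $S_Z=(D\cup\mathrm{Pa}(D))\setminus\{Z\}$ contains $S_X\cup\{X\}$, and Step 4 outputs $\mathbb R$.

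(b) By Lemma 16 and (I), every set retained for $X$ contains $\mathrm{Pa}_H(X)$ and gives the value $\theta_{X\to Y|\mathrm{Pa}_H(X)}$. By Lemma 16 and (II), Step 4 is not triggered. Now apply (a).

(c) Center all variables, and let $e_S$ be the residual of $X$ after linear regression on $S$. For every $Y\ne X$,
$$\theta_{X\to Y|S}=\frac{\mathrm{Cov}(e_S,Y)}{\mathrm{Cov}(e_S,X)}.\tag{1}$$
Since $H$ is a perfect map, the variables with nonzero coefficients in $e_S$ are exactly $S^\circ\cup\{X\}$.

Suppose that a feasible $S$ gives the same effects as $\mathrm{Pa}_H(X)$ on all nodes. The covariance matrix is nonsingular, so (1) shows that the two residuals are proportional. Hence $S^\circ=\mathrm{Pa}_H(X)$. By Thm. 3(a), a failure of (I) therefore gives two DAG models that disagree.

Now suppose that (I) holds and (II) fails. By Thm. 3(a), some $G\in\mathcal G_d(\mathbb P)$ has $\mathrm{Fam}_H(X)\subseteq\mathrm{Pa}_G(Z)$. Write $\mathbb P$ as a linear model on $G$ with independent errors. By (I), the nonzero coefficients in the equation for $X$ are those of $\mathrm{Pa}_H(X)$, and we delete the other edges into $X$. Thus $\varepsilon_X=X-\sum_{u\in\mathrm{Pa}_H(X)}\beta_uu$.

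For $t\ne0$, subtract $t(X-\sum_u\beta_uu)$ from the linear part of the equation for $Z$, and add $t\varepsilon_X$ to its error. This leaves $\mathbb P$ unchanged. The two correlated errors can be generated by one hidden Gaussian parent and independent noises. The only nontrivial district is $\{X,Z\}$, which lies in $\mathrm{Fam}_G(Z)$ together with its parents. So the width is at most $d$. The effect of $X$ on $Z$ has changed by $-t$. ∎

### A.3 Finite-sample guarantees

**Proof of Theorem 9.** (a) Let $G$ be the true DAG, or the DAG $G'$ of Sec. A.2 if there are hidden variables. Consistency with $G$ and a fixed topological order concerns at most $n(n-1)/2$ true null hypotheses. It therefore fails with probability at most $\alpha/2$. The interval for the fixed set $\mathrm{Pa}_G(X)$ misses $\theta_{X\to Y|\mathrm{Pa}_G(X)}$ with probability at most $\alpha/2$. Outside these two events, Thm. 6(a) and the proof of Thm. 7(a) give coverage.

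(b) First, $\Theta_d=\{\theta_{X\to Y|S}:S\text{ is feasible in }H\}$. One inclusion follows from Lemma 13, which only needs $\mathbb P$ to be Markov to $H$. The other follows from Thm. 6(a) and Lemma 16 with the oracle list.

Fix a triple $(v,w,T)$ and put $m=N-|T|-1$, so that $m\ge N/2$ for large $c$. Regress $v$ and $w$ on $T$ and an intercept. The Gram matrix of the two residual vectors is Wishart, with $m$ degrees of freedom and scale $\mathrm{Cov}((v,w)\mid T)$. Rescale it to unit conditional variances and divide by $m$. Each entry is then distributed as an average of $m$ independent products of two standard normals.

By Bernstein's inequality, an entry deviates from its mean by more than $\eta\le1$ with probability at most $2e^{-c_1m\eta^2}$. Take $\eta=c_2\sqrt{\ell/N}$ with $c_2$ large. With probability at least $1-\alpha/2$, no entry for any triple deviates by more than $\eta$.

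On this event, every sample partial correlation is within $O(\eta)$ of its population value. The same tail bound under the null shows that the critical values for the sample partial correlation, at levels $\alpha/n^2$ and $\alpha/2$, are $O(\eta)$. For large $c$, the list therefore contains every triple of range at most $r(H,X)$. As in (a), it is consistent with $H$ with probability at least $1-\alpha/2$. Lemma 16 now shows that the sets retained for $X$ are the feasible sets. It also shows that (I) and (II) prevent Step 4 from being triggered.

Finally, let $Y\notin S$. The estimated coefficient of $X$ is a ratio of two entries of the Gram matrix for $(X,Y,S)$, so its error is $O(\kappa\eta)$. The half-width of $I_S$ is at most
$$\frac{\widehat\sigma_{Y|S}}{\widehat\sigma_{X|S}}\cdot\frac{\rho_c}{\sqrt{1-\rho_c^2}}=O(\kappa\eta),$$
where $\widehat\sigma$ denotes a residual standard deviation and $\rho_c$ is the critical value at level $\alpha/2$. ∎

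## Appendix B. Omitted Proofs for Section 5

**Proof of Proposition 10.** (a) We have $|S|\le d$ and $\mathrm{An}(S\cup\{u\})=\mathrm{An}(w)$. The only child of $u$ in this set is $w$. The moral neighbors of $u$ are therefore exactly $S$, so $C=\{u\}$ is a block with boundary $S$.

(b) Let $w$ be the first child of $X$, in a topological order, that is an ancestor of $Y$. Then (a) applies to the edge $X\to w$ and gives a feasible set $S$. Write $\mathbb P$ as a linear model on $H$, with errors $\varepsilon_v$ of variance $\sigma_v^2$ and coefficient $\beta\neq0$ on this edge. Put
$$e=\varepsilon_X/\sigma_X^2-\beta\,\varepsilon_w/\sigma_w^2 .$$
For every node $v$, we have $\mathrm{Cov}(e,v)=\tau_{Xv}-\beta\tau_{wv}$, where $\tau$ denotes total effects in $H$ and $\tau_{vv}=1$. This covariance is $1$ for $v=X$ and $0$ for $v\in S$. Since $e$ is a linear combination of $S\cup\{X\}$, it is proportional to $e_S$. By (1),
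$$\theta_{X\to Y|S}=\tau_{XY}-\beta\tau_{wY}.$$
Either $w=Y$, or $w$ and $Y$ are d-connected given $\mathrm{Pa}(w)$. In both cases $\tau_{wY}\ne0$, because $H$ is a perfect map. Thus $\Theta_d$ contains $\tau_{XY}$ and a second value. ∎

We turn to the random graph. A *knot* is a connected subgraph of the skeleton with minimum degree at least two and more edges than nodes. Every connected graph with more edges than nodes contains a knot, found by repeatedly deleting leaves.

**Lemma 17.** *For each $\delta>0$ and every sufficiently large fixed $R>d$, the following hold with probability at least $1-\delta$ once $n$ is large.*

- *(E1) Every knot with at most $3d+4$ nodes lies in $[R]$.*
- *(E2) Each $i\le R$ has at least $2d+2$ children that exceed $R$ and are ancestors of $X$.*
- *(E3) The nodes within distance $2d+2$ of $X$ induce a tree, and they all exceed $R$.*
- *(E4) Each edge at $X$ is the only directed path between its endpoints.*

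*Moreover, the expected number of nodes within any fixed distance of $X$ is bounded uniformly in $n$.*

*Proof.* View the graphs $H_n$ as initial segments of one infinite random DAG. Put $q_{ij}=2d/\max(i,j)$. Any fixed set of edges is present with probability at most the product of the corresponding $q_{ij}$.

*(E1).* Fix the shape of a knot on nodes $j_1<\dots<j_s$. Let $a_t$ count its edges from $j_t$ to earlier nodes. The sum $\sum_{i\ge t}a_i$ counts the edges that meet $\{j_t,\dots,j_s\}$, and it is at least $s-t+2$. For $t=1$, this holds by definition. For $t>1$, it holds because all degrees are at least two and some edge leaves the set.

The expected number of copies of this shape is at most a constant times
$$\sum_{j_1<\dots<j_s}\ \prod_{t}j_t^{-a_t}.$$
Sum over $j_s$, then over $j_{s-1}$, and so on. When we reach $j_t$, it is raised to the power $-\big(\sum_{i\ge t}a_i-(s-t)\big)\le-2$. So the series converges. There are finitely many shapes, and hence almost surely finitely many such knots. This gives (E1) for large $R$.

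*(E2).* By the second Borel–Cantelli lemma, every node almost surely has infinitely many children. Fix a node $u\ge2$, and let $x_n$ be the fraction of $[n]$ that has $u$ as an ancestor. It suffices to show that $x_n\to1$ almost surely.

Node $n+1$ descends from $u$ with conditional probability at least $1-(1-x_n)^2$. So $x_n$ is a bounded submartingale with drift at least $x_n(1-x_n)/(n+1)$. It converges and its total drift is finite, so its limit is $0$ or $1$. Now keep only one uniformly chosen parent of each node. The fraction of descendants of $u$ becomes a Pólya urn, whose limit is almost surely positive. This fraction is at most $x_n$, so $x_n\to 1$.

*(E3).* We have $\sum_jq_{ij}j^{-1/2}\le8d\,i^{-1/2}$, and $1\le\sqrt{n/j}$ for $j\le n$. By iteration, the total $q$-weight of the paths of length $t$ from $i$ is at most $(8d)^t\sqrt{n/i}$. Hence the expected number of paths of length $t$ from $X$ to nodes $i\le\epsilon n$ is at most
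$$\frac1n\sum_{i\le\epsilon n}(8d)^t\sqrt{n/i}\le2(8d)^t\sqrt\epsilon .$$
Taking $\epsilon=1$ proves the last claim of the lemma. Taking $\epsilon$ small shows that, with probability close to one, all nodes within distance $2d+2$ of $X$ exceed $\epsilon n$.

Since $q_{ij}\le2d/\sqrt{ij}$, the cycles of length $s$ have total weight at most $(2d(1+\log n))^s$. Attaching a path of bounded length multiplies this by $O(\sqrt n)$. So the expected number of nodes within a fixed distance of a cycle of bounded length is $o(n)$. This gives (E3).

*(E4).* Put $q=2d/(\epsilon n)$. Consider the pairs of nodes above $\epsilon n$ that are joined by an edge and by a second directed path. Their expected number is at most
$$n^2q\sum_m\binom nmq^{m+1}\le n^2q^2e^{nq},$$
which is bounded in $n$. So $X$ belongs to such a pair with probability $O(1/n)$. ∎

Let $A$ be ancestral and $B\subseteq A$. Put $F(B)=B\cup(\mathrm{Ch}(B)\cap A)$. Let $J(B)$ be the undirected graph on $B\cup\partial B$ formed by all edges into $F(B)$. If $B$ is connected in $M_A$, then $J(B)$ is connected.

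**Lemma 18 (All blocks are small).** *Assume (E1) and (E2). Let $H$ be Markov equivalent to $H_n$, and let $A\ni X$ be ancestral in $H$. Then every block $B$ of $M_A$ has at most $d+2$ nodes, all exceeding $R$. Moreover, $J(B)$ has at most as many edges as nodes.*

*Proof.* We first show that nodes above $R$ have the same parents in $H$ as in $H_n$. By (F3), it suffices to show that a covered edge reversal preserves this property.

Such reversals preserve the multiset of in-degrees. So one node has no parent, one has one parent, and all others have at least two. While the property holds, $[R]$ is ancestral, so there is a topological order that begins with $[R]$. Its first three nodes form a triangle.

Suppose that $u\to v$ is covered and $v>R$. If $u$ has at least two parents, then two of them span a knot with $u$ and $v$. Otherwise, $u$ is the second node and $\mathrm{Pa}(v)$ consists of the first two nodes. Then the triangle spans a knot with $v$. Both cases contradict (E1). Hence covered edges lie inside $[R]$, and the property is preserved.

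It follows that (E2) also holds in $H$, and that children of nodes above $R$ are above $R$. By (E1), we obtain the following fact.

> $(\ast)$ If $B'\subseteq A$ avoids $[R]$, and $J(B')$ is connected with at most $3d+4$ nodes, then $J(B')$ has at most as many edges as nodes.

Indeed, every edge of $J(B')$ has an endpoint above $R$, so $J(B')$ contains no knot.

We now use induction on $|B|$. Let $b$ be a pivot, and let $B_1,\dots,B_m$ be the components of $B\setminus\{b\}$. Each has at most $d+2$ nodes and avoids $[R]$. Put $B'_i=B_1\cup\dots\cup B_i$, with $B'_0=\emptyset$. We claim that $|B'_i|\le d+1$ for every $i$.

If this holds for $i-1$, then $|B'_i|\le2d+3$. The boundary of $B'_i$ lies in $\partial B\cup\{b\}$, so $J(B'_i)$ has at most $|B'_i|+d+1\le3d+4$ nodes. It is connected, since every $J(B_j)$ contains $b$. It has at least $2|B'_i|$ edges. By $(\ast)$,
$$2|B'_i|\le|B'_i|+d+1,$$
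which proves the claim.

Thus $|B|\le d+2$, and $b$ has at most $2d+1$ neighbors in $M_A$. By (E2), $b>R$. Finally, apply $(\ast)$ to $B$. ∎

**Proof of Theorem 11.** Since $\delta$ is arbitrary in Lemma 17, we may assume (E1)–(E4). Write $\mathrm{in}(v)=|\mathrm{Pa}(v)|$. Let $B$ be a block as in Lemma 18. Every node of $F(B)$ has at least $k_{\min}\ge2$ parents. Counting the edges of $J(B)$ gives
$$|\partial B|=1-\mu+\sum_{v\in B}(\mathrm{in}(v)-1)+\sum_{v\in F(B)\setminus B}\mathrm{in}(v),\tag{2}$$
where $\mu=0$ if $J(B)$ is a tree and $\mu=1$ otherwise.

(a) By Lemma 18, a block and its boundary together have at most $2d+2$ nodes. A family has at most $d+1$ nodes. So $r(H_n,X)\le2d+2$. For a feasible $S$, the connected graph $J(C)$ contains $X$ and $S^\circ$, which gives the distance bound. The last claim of Lemma 17 then shows that the number of sets $S^\circ$ is bounded in probability.

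(b) Suppose that $\mathrm{in}(X)+\mathrm{in}(W)>d$ for every neighbor $W$ of $X$. Let $S$ be feasible, with $A$ and $C$ as in Defn. 2. By (E3), formula (2) holds with $\mu=0$ for $C$ and for every block inside $C$.

Suppose that $X$ has a child $W$ in $A$. If $W\notin C$, then (2) gives $|\partial C|\ge\mathrm{in}(X)+\mathrm{in}(W)>d$. If $W\in C$, then $W$ has a directed path to $S$, so $F(C)\setminus C$ is nonempty. Then (2) gives $|\partial C|\ge\mathrm{in}(X)+\mathrm{in}(W)+1>d$. Both are impossible. Hence the neighbors of $X$ in $M_A$ are its parents.

If $C\ne\{X\}$, then some component $B$ of $C\setminus\{X\}$ contains a parent $W$ of $X$. This component is a block, and $X\in F(B)\setminus B$. So (2) gives $|\partial B|\ge\mathrm{in}(W)+\mathrm{in}(X)>d$, which is also impossible. Hence $C=\{X\}$ and $S^\circ=\mathrm{Pa}(X)$.

Conversely, suppose that a neighbor $W$ has $\mathrm{in}(X)+\mathrm{in}(W)\le d$. By (E4), Prop. 10(a) applies to the edge between them. If $W$ is a child, it gives a feasible $S$ with $W\in S^\circ$. If $W$ is a parent, it gives a feasible set for $W$ that contains $X$. By Thm. 3(a) and (F4), there is then a graph $G$ with $X\to W$ whose parent set for $X$ is feasible. This set omits $W$. In both cases, (I) fails.

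(c) Condition (I) follows from (b) and (E3). Suppose that $S'\supseteq\mathrm{Fam}(X)$ is feasible for a node $Z$, and let $C$ be the block of $Z$ in Defn. 2. Lemma 18 applies because $X\in S'$. The block $C$ avoids $\mathrm{Fam}(X)$, and $S'$ contains $\partial C\cup\mathrm{Fam}(X)$.

If $\partial C$ is disjoint from $\mathrm{Fam}(X)$, then (2) gives $|\partial C|\ge k_{\min}-1$. Hence $|S'|\ge\mathrm{in}(X)+k_{\min}>d$.

Otherwise, $J(C)$ lies within distance $2d+2$ of $X$. It is then a tree, and (2) gives $|\partial C|\ge k_{\min}$. Since $X\notin F(C)$, the graph $J(C)$ shares no edge with the star of edges into $X$. Two edge-disjoint subtrees of a tree share at most one node. Again $|S'|\ge\mathrm{in}(X)+k_{\min}>d$.

Both cases contradict $|S'|\le d$, so (II) holds.

(d) Choose $R\ge W$. Then $W$ is an ancestor of $X$ by (E2), and it lies in no block of $M_{\mathrm{An}(X)}$ by Lemma 18. ∎
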